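\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rmT}{{\rm T}}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\nh}{{\hat n}}
\newcommand{\ttrue}{\theta_{\rm true}}

\title{A Short Proof of Convergence of Recursive Least Squares Based Input/Output System Identification with Excess Model Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When recursive least squares (RLS) identifies an input/output model whose order exceeds that of the true system, many choices of coefficients describe the system exactly.
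Lai and Bernstein showed that, given noise-free data whose reduced regressor is weakly persistently exciting, RLS without forgetting converges to the equivalent model with the smallest regularization term.
Under persistent excitation, they also found the coefficient of $1/k$ in the error.
This work gives a shorter, self-contained proof of their theorem in its full multi-input-multi-output form.
The error is measured from the claimed limit instead of from the true coefficients.
One orthogonality relation then gives both the optimality of the limit and an exact formula for the error at every step, from which the two asymptotic statements follow at once.
\end{abstract}

\section{Introduction}

Recursive least squares (RLS) is a standard tool for fitting a discrete-time input/output model to data as they arrive \cite{goodwin,islam}.
For noise-free data and a model of the correct order, its behavior is well understood.
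Weak persistent excitation characterizes convergence to the true coefficients \cite{bruce}, and persistent excitation gives an error of order $1/k$ \cite{lai2021}.
If the model order is too high, however, the entries of the regressor are linearly dependent, and neither condition can hold.

Overparameterized models have been studied in connection with adaptive pole assignment and stabilizability \cite{xia,cristi}, and RLS with excitation in only a subspace was analyzed in \cite{bittanti}.
More recently, the dependence among regressor entries has been used to identify the order of a continuous-time system \cite{ghadieh}.
The closest work is that of Lai and Bernstein \cite{lai2024}, who consider multi-input-multi-output (MIMO) systems, noise-free data, and RLS without forgetting.
They delete the redundant outputs from the regressor and assume that the remaining \textit{reduced regressor} is weakly persistently exciting.
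Their main result \cite[Thm.~4]{lai2024} is that RLS then converges to the equivalent model that minimizes the regularization term, with an explicit $1/k$ asymptotic if the reduced regressor is persistently exciting.

The proof in \cite{lai2024}, which is the only earlier proof of this theorem known to us, has three stages.
Equivalent models are characterized by expanding the multistep output transitions of both models, the optimal equivalent model is computed with Lagrange multipliers, and the error is transformed by two applications of the matrix inversion lemma.
The contribution of this work is a simpler proof.
The first stage reduces to the fact that the reduced regressor is unconstrained at the initial step.
The other two are replaced by a single relation, \eqref{eq:orth} below, which says that the initial error is orthogonal to the set of equivalent models.
No result of \cite{lai2024} is assumed.

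The theorem, the matrix $M$, and the formula for the limit are due to \cite{lai2024}.
The error formula \eqref{eq:error} also appears in the proof given there, for large $k$ and up to an index shift and a sign misprint.
Our proof uses the standard RLS error identity \cite[eq.~(14)]{goel}, \cite[eq.~(16)]{lai2021}, a form of the classical push-through identity \cite{henderson}, and the passage to the limit in \cite[Thm.~5]{lai2021}; each is derived where it is needed.
The simplification comes from applying the RLS error identity at the optimal equivalent model rather than at the true coefficients.

The rest of the paper is arranged as follows.
Section~\ref{sec:model} expresses the regressor in terms of the reduced regressor, and Section~\ref{sec:equiv} characterizes equivalent models.
Section~\ref{sec:rls} proves the theorem and then discusses its consequences and conventions.

\section{Input/Output Modeling}
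\label{sec:model}

Let $n \ge 0$ be the order of the true system, let $\nh \ge n$ be the order of the identified model, and define
\begin{equation*}
r \triangleq \nh - n, \quad q \triangleq pn + m(\nh+1), \quad d \triangleq pr + q.
\end{equation*}
The true system has input $u_k \in \BBR^m$ and output $y_k \in \BBR^p$ given by
\begin{equation}
\label{eq:sys}
y_k = -\sum_{j=1}^n F_j y_{k-j} + \sum_{j=0}^n G_j u_{k-j},
\end{equation}
where $F_j \in \BBR^{p \times p}$ and $G_j \in \BBR^{p \times m}$.
A \textit{trajectory} is a sequence $(u_k,y_k)_{k \ge -\nh}$ that satisfies \eqref{eq:sys} for all $k \ge -r$.
Its inputs and its $n$ initial conditions $y_{-\nh},\dots,y_{-r-1}$ are arbitrary.

For all $k \ge 0$, define the regressor $\phi_k \in \BBR^d$ and the reduced regressor $\psi_k \in \BBR^q$ by
\begin{equation}
\label{eq:regressors}
\phi_k \triangleq \begin{bmatrix} y_{k-1} \\ \vdots \\ y_{k-\nh} \\ u_k \\ \vdots \\ u_{k-\nh} \end{bmatrix},
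\qquad
\psi_k \triangleq \begin{bmatrix} y_{k-r-1} \\ \vdots \\ y_{k-\nh} \\ u_k \\ \vdots \\ u_{k-\nh} \end{bmatrix}.
\end{equation}
Thus $\psi_k$ consists of the last $q$ entries of $\phi_k$.
Along every trajectory, $y_k = \ttrue \phi_k$ for all $k \ge 0$, where
\begin{equation*}
\ttrue \triangleq \begin{bmatrix} -F_1 \ \cdots \ {-F_n} & 0_{p \times pr} & G_0 \ \cdots \ G_n & 0_{p \times mr} \end{bmatrix}.
\end{equation*}

Next, let $M \in \BBR^{d \times q}$ have block rows $Y_1,\dots,Y_\nh \in \BBR^{p \times q}$ followed by $U_0,\dots,U_\nh \in \BBR^{m \times q}$, where the last $q$ rows of $M$ form $I_q$ and, for $i = r, r-1, \dots, 1$,
\begin{equation}
\label{eq:M}
Y_i \triangleq -\sum_{j=1}^n F_j Y_{i+j} + \sum_{j=0}^n G_j U_{i+j}.
\end{equation}
Since it contains $I_q$, $M$ has full column rank.
Lemma~\ref{lem:M} shows that $M$ restores the deleted outputs.

\begin{lem}
\label{lem:M}
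Along every trajectory, $\phi_k = M\psi_k$ for all $k \ge 0$.
\end{lem}

\begin{proof}
The two sides have the same last $q$ entries.
By \eqref{eq:sys} and \eqref{eq:M}, the remaining blocks $y_{k-i}$ and $Y_i\psi_k$, for $i = r,\dots,1$, are obtained from those entries by the same recursion.
\end{proof}

\section{Equivalence of Input/Output Models}
\label{sec:equiv}

An input/output model of order $\nh$ has the form \eqref{eq:sys}, with $\nh$ in place of $n$ and with coefficients
\begin{equation*}
\hat\theta = \begin{bmatrix} -\hat F_1 & \cdots & -\hat F_\nh & \hat G_0 & \cdots & \hat G_\nh \end{bmatrix} \in \BBR^{p \times d}.
\end{equation*}
Definition~\ref{def:equiv} is \cite[Def.~1]{lai2024} with the initial step placed at $-\nh$.

\begin{defn}
\label{def:equiv}
The model $\hat\theta$ is \textbf{equivalent} to \eqref{eq:sys} if, for every trajectory, it produces the outputs $y_0,y_1,\dots$ from the same inputs and the initial conditions $y_{-\nh},\dots,y_{-1}$.
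\end{defn}

Lemma~\ref{lem:equiv} shows that the equivalent models form an affine subspace.

\begin{lem}
\label{lem:equiv}
The model $\hat\theta$ is equivalent to \eqref{eq:sys} if and only if $(\hat\theta - \ttrue) M = 0$.
In this case, $y_k = \hat\theta\phi_k$ for all $k \ge 0$ along every trajectory.
\end{lem}

\begin{proof}
If the model has matched all outputs before step $k$, then its output at step $k$ is $\hat\theta\phi_k$.
Equivalence therefore means that
\begin{equation*}
\hat\theta\phi_k - y_k = (\hat\theta - \ttrue) M \psi_k
\end{equation*}
vanishes for all $k \ge 0$ and all trajectories.
Since $\psi_0$ consists of inputs and initial conditions, it takes every value in $\BBR^q$.
Hence this holds exactly when $(\hat\theta - \ttrue) M = 0$.
\end{proof}

\section{Online Identification using Recursive Least Squares}
\label{sec:rls}

Let $\theta_0 \in \BBR^{p \times d}$ and let $P_0 \in \BBR^{d \times d}$ be symmetric positive definite.
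For all $k \ge 0$, RLS is given by
\begin{align}
P_{k+1}^{-1} &= P_k^{-1} + \phi_k\phi_k^\rmT, \label{eq:P}\\
\theta_{k+1} &= \theta_k + (y_k - \theta_k\phi_k)\phi_k^\rmT P_{k+1}. \label{eq:theta}
\end{align}
Multiplying \eqref{eq:theta} by $P_{k+1}^{-1}$ and using \eqref{eq:P} yields
\begin{equation}
\label{eq:info}
\theta_{k+1}P_{k+1}^{-1} = \theta_k P_k^{-1} + y_k\phi_k^\rmT.
\end{equation}
Summing \eqref{eq:P} and \eqref{eq:info} over the steps gives the normal equation of the cost $\sum_{i=0}^k \|y_i - \hat\theta\phi_i\|^2 + R(\hat\theta)$, whose regularization term is
\begin{equation*}
R(\hat\theta) \triangleq \tr\big[(\hat\theta - \theta_0)P_0^{-1}(\hat\theta - \theta_0)^\rmT\big].
\end{equation*}
Thus $\theta_{k+1}$ is the unique minimizer of this cost.

\begin{defn}
Let $S_k \triangleq \sum_{i=0}^{k-1}\psi_i\psi_i^\rmT$.
The reduced regressor is \textbf{weakly persistently exciting} if $\lambda_{\min}(S_k) \to \infty$.
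It is \textbf{persistently exciting} if $S_k/k$ converges to a positive-definite matrix $C$.
\end{defn}

\subsection{Convergence with Correct or Higher Model Order}

The matrix $W \triangleq M^\rmT P_0 M$ is positive definite because $M$ has full column rank.
Define
\begin{equation*}
E \triangleq (\theta_0 - \ttrue) M W^{-1}, \qquad L \triangleq W^{-1}M^\rmT P_0,
\end{equation*}
and
\begin{equation}
\label{eq:star}
\theta^* \triangleq \theta_0 + (\ttrue - \theta_0) M W^{-1} M^\rmT P_0.
\end{equation}
Theorem~\ref{theo:main} identifies $\theta^*$ and gives the error $\theta_k - \theta^*$ exactly.
For $\nh > n$, statement \textit{i}) is \cite[Props.~5, 6]{lai2024}, and statements \textit{iii}) and \textit{iv}) are \cite[Thm.~4]{lai2024}.

\begin{theo}
\label{theo:main}
Let $\nh \ge n$, and apply \eqref{eq:P}, \eqref{eq:theta} to a trajectory of \eqref{eq:sys}.
Then the following statements hold:
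\begin{enumerate}
\item[i)] $\theta^*$ is the unique minimizer of $R$ over the models of order $\nh$ that are equivalent to \eqref{eq:sys}.
\item[ii)] For all $k \ge 0$,
\begin{equation}
\label{eq:error}
\theta_k - \theta^* = E\,(W^{-1} + S_k)^{-1} L.
\end{equation}
\item[iii)] If the reduced regressor is weakly persistently exciting, then $\lim_{k\to\infty}\theta_k = \theta^*$.
\item[iv)] If the reduced regressor is persistently exciting, then
\begin{multline*}
\lim_{k\to\infty} k(\theta_k - \theta^*) \\
= (\theta_0 - \ttrue) M W^{-1} C^{-1} W^{-1} M^\rmT P_0.
\end{multline*}
\end{enumerate}
\end{theo}

\begin{proof}
Definition \eqref{eq:star} can be written as
\begin{equation}
\label{eq:orth}
(\theta_0 - \theta^*)P_0^{-1} = E M^\rmT.
\end{equation}
Hence $(\theta_0 - \theta^*)M = EW = (\theta_0 - \ttrue)M$, and $\theta^*$ is equivalent to \eqref{eq:sys} by Lemma~\ref{lem:equiv}.
By the same lemma, the equivalent models are $\theta^* + \Delta$ with $\Delta M = 0$.
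For such $\Delta$, \eqref{eq:orth} gives $(\theta_0 - \theta^*)P_0^{-1}\Delta^\rmT = 0$, and so
\begin{equation*}
R(\theta^* + \Delta) = R(\theta^*) + \tr(\Delta P_0^{-1}\Delta^\rmT).
\end{equation*}
This proves \textit{i}).

Next, since $y_k = \theta^*\phi_k$, subtracting $\theta^*$ times \eqref{eq:P} from \eqref{eq:info} shows that $(\theta_k - \theta^*)P_k^{-1}$ does not depend on $k$.
By \eqref{eq:orth},
\begin{equation}
\label{eq:a}
(\theta_k - \theta^*)P_k^{-1} = E M^\rmT.
\end{equation}
Moreover, Lemma~\ref{lem:M} gives $P_k^{-1} = P_0^{-1} + M S_k M^\rmT$.
Since $LP_0^{-1} = W^{-1}M^\rmT$ and $LM = I_q$, it follows that
\begin{equation}
\label{eq:b}
L P_k^{-1} = (W^{-1} + S_k) M^\rmT.
\end{equation}
The matrix $W^{-1} + S_k$ is positive definite.
Solving \eqref{eq:b} for $M^\rmT$, substituting into \eqref{eq:a}, and canceling $P_k^{-1}$ proves \textit{ii}).

Finally, if $\lambda_{\min}(S_k) \to \infty$, then $(W^{-1} + S_k)^{-1} \to 0$.
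If $S_k/k \to C$ with $C$ positive definite, then $k(W^{-1} + S_k)^{-1} \to C^{-1}$.
Thus \eqref{eq:error} gives \textit{iii}) and \textit{iv}).
\end{proof}

For $\nh = n$, we have $M = L = I_q$ and $\theta^* = \ttrue$, and Theorem~\ref{theo:main} reduces to the known limits for the correct model order.

\subsection{Consequences of the Error Formula}

Corollary~\ref{cor:converse} is a converse to statement \textit{iii}), analogous to the correct-order result of \cite{bruce}.

\begin{cor}
\label{cor:converse}
Fix a trajectory and $P_0$.
If $\theta_k$ converges to the corresponding $\theta^*$ for every $\theta_0$, then the reduced regressor is weakly persistently exciting.
\end{cor}

\begin{proof}
Every $E \in \BBR^{p \times q}$ occurs, namely for $\theta_0 = \ttrue + EM^\rmT P_0$.
By \eqref{eq:error}, $(\theta_k - \theta^*)M = E(W^{-1} + S_k)^{-1}$.
Hence $(W^{-1} + S_k)^{-1} \to 0$, which implies $\lambda_{\min}(S_k) \to \infty$.
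\end{proof}

Corollary~\ref{cor:residual} concerns the residual $z_k \triangleq y_k - \theta_k\phi_k$.

\begin{cor}
\label{cor:residual}
In the setting of Theorem~\ref{theo:main}, $z_k \to 0$ if the reduced regressor is bounded and weakly persistently exciting, or if it is persistently exciting.
\end{cor}

\begin{proof}
Since $y_k = \theta^*\phi_k$ and $L\phi_k = \psi_k$, \eqref{eq:error} gives
\begin{equation}
\label{eq:z}
z_k = -E(W^{-1} + S_k)^{-1}\psi_k,
\end{equation}
which settles the first case.
In the second case, $(W^{-1} + S_k)^{-1} = O(1/k)$ and $\|\psi_k\|^2 = \tr(S_{k+1} - S_k) = o(k)$.
\end{proof}

In \cite[Cor.~1]{lai2024}, $z_k \to 0$ is stated under weak persistent excitation alone.
Example~\ref{ex:residual} shows that this corollary, unlike the main theorem, needs an additional assumption.

\begin{example}
\label{ex:residual}
Let $m = p = 1$, $n = 0$, $\nh = 1$, $y_k = u_k$, $\theta_0 = 0$, and $P_0 = I_3$.
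Then $\psi_k = [u_k \ \ u_{k-1}]^\rmT$, $W = \diag(1,2)$, and $E = [-1 \ \ 0]$.
Let $u_k = 0$ for odd $k$, and let $u_k = 1 + \sum_{i=0}^{k-1}u_i^2$ for even $k \ge 0$.
Then $S_k$ is diagonal and both of its diagonal entries diverge.
However, \eqref{eq:z} gives $z_k = 1$ for all even $k \ge 0$. \hfill$\diamond$
\end{example}

\subsection{Notation and Conventions}

This subsection matches Theorem~\ref{theo:main} to the statement in \cite{lai2024}.
The vectors $\phi_k$ and $\psi_k$ are denoted there by $\phi_{\nh,k}$ and $\phi_{n,\nh,k}$.
The matrix $M$ is $M_{n,\nh}$ of \cite[eq.~(22)]{lai2024}.
Indeed, if we write
\begin{equation*}
Y_i = \begin{bmatrix} -\mathcal F_{n,r-i} & 0_{p \times im} & \mathcal G_{n,r-i} \end{bmatrix}, \qquad 1 \le i \le r,
\end{equation*}
then the output and input columns of \eqref{eq:M} are the recursions \cite[eqs.~(6), (7)]{lai2024} that define $M_{n,\nh}$.

The regressors in \cite{lai2024} are written both with and without minus signs on the outputs.
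We use the signs for which $\phi_k = M_{n,\nh}\psi_k$ holds with $M_{n,\nh}$ as printed.
For the other convention, let $D \triangleq \diag(-I_{p\nh}, I_{m(\nh+1)})$ and $D' \triangleq \diag(-I_{pn}, I_{m(\nh+1)})$.
Replace $\phi_k$, $\psi_k$, and $M$ by $D\phi_k$, $D'\psi_k$, and $DMD'$, and multiply all coefficient matrices on the right by $D$.
Both lemmas are preserved, so Theorem~\ref{theo:main} and its proof hold unchanged.

Finally, we assume that all of the data, including the entries of $\phi_0$, come from a trajectory of \eqref{eq:sys}.
The same assumption is implicit in \cite[Lem.~3]{lai2024}.
If \eqref{eq:sys} holds only for $k \ge 0$, then Theorem~\ref{theo:main} applies from step $r$ onward, with $(\theta_r,P_r)$ in place of $(\theta_0,P_0)$.

\section{Conclusions}

This work gives a short proof of the theorem of Lai and Bernstein on RLS with noise-free data, no forgetting, and excess model order.
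The optimal equivalent model fits the data exactly, so the error measured from it, weighted by $P_k^{-1}$, is constant.
The relation \eqref{eq:orth} that makes this model optimal also gives the value of the constant.
Convergence under weak persistent excitation of the reduced regressor, and the $1/k$ asymptotic under persistent excitation, then follow from the limit of one $q \times q$ inverse.

As in \cite{lai2024}, excitation of the reduced regressor is assumed rather than derived from the input.
Measurement noise and models of lower order than the true system are not treated.

\end{document}
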